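# Latency-Reliability Tradeoffs for State Estimation with Several Packets in Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatsis, Hassani and Pappas describe a link by its packet size, loss probability and latency $d$, and study remote estimation when every packet is acknowledged before the next is sent. Their error bound has a simple pole at the stability boundary, and latency contributes a factor $A^d$, where $A$ is the system gain. We ask what happens when latency exceeds the sampling period, so that $D$ packets are in flight. We consider an unstable scalar system with bounded disturbances, independent losses and error-free acknowledgments, and we minimize the worst-case mean absolute error over all causal schemes. The stability boundary does not move, but the order of the pole does. We determine this order in closed form for every packet size, trackable growth rate and $D$. It equals one up to an explicit latency and is asymptotically linear in $D$. We also show that, for a fixed loss probability, the optimal error is exponentially larger than $A^d$ whenever the sphere-packing exponent of the link is below the growth rate of the system. We find the exact exponent on an explicit range of parameters.

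## I. Introduction

Connected vehicles and industrial sensors often sample faster than their networks can return an acknowledgment. The abstraction of [1] gives a convenient way to design such systems. A sensor observes $x_{k+1}=Ax_k+w_k$ every $T$ steps and sends $r$ bits, which arrive $d$ steps later or are lost with probability $p$. Under the assumption $d\le T$, the error bound of [1] is of order
$$
\frac{A^d}{1-\theta},\qquad \theta=\Big(p+\frac{1-p}{2^r}\Big)A^T. \tag{1}
$$
Latency and reliability appear in separate factors, and this separation guides the choice of code length. In this paper we ask:

*Do latency and reliability still have separate costs when the sensor must transmit again before it learns what was lost?*

They do not. Let $D=\lceil d/T\rceil$ and $1<\lambda=A^T<2^r$, and let $p_c$ be the loss probability at which $\theta=1$. Under the assumptions in the abstract, we prove that as $p\uparrow p_c$ the best error of any scheme is $(1-\theta)^{-\nu+o(1)}$. Here $\nu=1$ if $p_c\lambda^D\le1$, and otherwise
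$$
\nu=\frac{r}{\log_2\dfrac{(p_c\lambda)^{-1/(D-1)}-p_c\lambda}{1-p_c\lambda}}>1. \tag{2}
$$
For example, with $r=16$ and $\lambda=16$, a second packet in flight raises the order of the pole from $1$ to about $16$.

One line of earlier work characterizes stability. The threshold $\theta<1$ belongs to the theory of data rates and anytime capacity [2]–[4]. Sahai showed that the reliability gains from feedback can survive a constant feedback delay [5] and, on erasure links at high rates, even lost acknowledgments [6]. That the threshold does not depend on $D$ is therefore known in substance. These results concern exponents in the decoding delay, and they do not determine the size of the error.

A second line studies performance with late feedback. Khina, Kostina, Khisti and Hassibi [7] design a scheme for Gauss–Markov sources whose acknowledgments are one step late. In-order delivery with late feedback is studied in [8], [9]. The closest idea to ours is due to Joshi, Kochman and Wornell [8, Claim 2]. They show, for time-invariant linear schemes with block-wise feedback, that full throughput forces slow in-order delivery. Our lower bound needs a statement of this kind for arbitrary nonlinear schemes that are only close to full throughput.

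A third line dispenses with acknowledgments and uses tree codes [3], [10], whose reliability is limited by the sphere-packing bound [5], [11]. We show that this bound also limits links that have acknowledgments, if they arrive late.

Section II gives the model, a retransmission scheme and the stability condition. Section III treats the stability boundary and Section IV treats long latencies. To our knowledge the following contributions are new:

- the exact order (2) of the optimal error at the stability boundary (Theorem 3);
- a lower bound, for all schemes, on the growth of the error with latency, and a scheme that matches its exponent on an explicit range of parameters (Theorem 4).

## II. Problem Setup

Consider the scalar system
$$
x_{k+1}=Ax_k+w_k,\qquad A>1,\quad |w_k|\le W/2,
$$
where $W>0$ and $x_0$ lies in a known bounded interval. In *slot* $t=1,2,\dots$, that is, at time $tT$, the sensor sends a packet $X_t$ taking one of $q=2^r$ values. Logarithms are to base two.

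**Assumption 1.** Packet $t$ arrives at time $tT+d$ if $S_t=1$ and is erased if $S_t=0$. The $S_t$ are i.i.d. with $\mathbb P(S_t=0)=p\in(0,1)$. The latency $d\ge1$ is arbitrary.

**Assumption 2.** The sensor learns $S_t$ at time $tT+d$. Thus in slot $t$ it knows $S_1,\dots,S_{t-D}$, where $D=\lceil d/T\rceil$.

The case $D=1$ is the model of [1]. A *scheme* may use shared randomness $\omega$. It chooses $X_t$ as any measurable function of $\omega$, the states up to time $tT$, and $S_1,\dots,S_{t-D}$. It forms an estimate from $\omega$ and the outputs of slots $1,\dots,t$. The optimal cost is
$$
J=\inf_{\text{schemes}}\ \limsup_{t\to\infty}\ \sup_{x_0,w}\ \mathbb E\,|x_{tT+d}-\hat x_{tT+d}|,
$$
where the supremum is over deterministic initial states and disturbances.

The samples $z_t=x_{tT}$ obey
$$
z_t=\lambda z_{t-1}+v_t,\qquad |v_t|\le V/2,\qquad \lambda=A^T,\qquad V=W\frac{\lambda-1}{A-1}.
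$$
Define $M$ in the same way as $J$, with the error $|z_t-\hat z_t|$. Then
$$
A^dM\le J\le A^d\Big(M+\frac{W}{2(A-1)}\Big). \tag{3}
$$
For the upper bound take $\hat x_{tT+d}=A^d\hat z_t$. For the lower bound set the disturbance to zero from time $tT$ on. So $M$ is the cost that remains after removing the factor $A^d$, and it depends on $d$ only through $D$.

We assume $\lambda<q$, since otherwise $\theta>1$ for every $p$. Then $\theta<1$ exactly when $p<p_c=(q/\lambda-1)/(q-1)$.

Write $N(u,t)=S_u+\dots+S_t$. Let $\mathbb P^*$ be the law under which, from a specified slot $u$ on, packets arrive with probability
$$
c=\frac{(1-p)\lambda}{q\theta}
$$
instead of $1-p$. Comparing likelihoods gives, for every $f\ge0$ that does not depend on erasures after slot $t$,
$$
\mathbb E[\lambda^{t-u+1}f]=\theta^{t-u+1}\,\mathbb E^*[q^{N(u,t)}f]. \tag{4}
$$
This also holds conditionally on the past before slot $u$. Finally, define
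$$
\rho(\gamma)=(1-c)(1-c+cq^\gamma)^{D-1}. \tag{5}
$$

### A. Quantization scheme

We combine the sequential quantizer of [2] with selective-repeat retransmission. Repeating the oldest packet when a window fills is a classical device; see, e.g., [12].

The sensor keeps an interval $I_t\ni z_t$ of width $\Delta_t$. In each slot it first predicts the interval $\lambda I_{t-1}+[-V/2,V/2]$. If it forms a *new message*, it splits this interval into $q$ equal bins. The message is the index of the bin containing $z_t$, and that bin becomes $I_t$. Otherwise $I_t$ is the predicted interval. If $K_t$ counts the messages formed up to slot $t$, then
$$
\Delta_t=(\lambda\Delta_{t-1}+V)\,q^{-(K_t-K_{t-1})}. \tag{6}
$$

A message is *pending* at slot $t$ if it was formed earlier and no copy arrived in slots $1,\dots,t-D$. Fix an integer $m>2D$. In slot $t$ the sensor applies the first rule that fits.

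1. If the message sent in slot $t-D$ is pending, send it again.
2. If the oldest pending message, numbered $j$, has $K_{t-1}-j\ge m$, declare it *late* and send it.
3. Form and send a new message.

The schedule depends only on the erasures, so the estimator knows it. Suppose the oldest message undelivered after slot $t$ was formed in slot $i$, with $i=t+1$ if there is none. The estimator knows $I_{i-1}$ and propagates its midpoint, so that
$$
|z_t-\hat z_t|\le\tfrac12\lambda^{t-i+1}\Big(\Delta_{i-1}+\frac V{\lambda-1}\Big). \tag{7}
$$

Let $U(i,t)$ count the duplicates received in slots $i,\dots,t$. The rules imply the following.

- **(P1)** A pending message is resent every $D$ slots. Hence at most $D$ messages are pending at any slot.
- **(P2)** At most $D$ messages are undelivered at any time. Hence $K_t-K_{i-1}$ differs from $N(i,t)-U(i,t)$ by at most $D$.
- **(P3)** Only messages already declared late produce duplicates, and no message arrives more than $D$ times.
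- **(P4)** While message $j$ is pending, $K_t\le j+m$.

### B. Steady state estimation performance

**Theorem 1 (Achievable Performance).** *Let $\theta<1$, and let $\gamma\in(0,1]$ satisfy $\rho(\gamma)<1$. For a suitable $m$, the scheme above achieves*
$$
\sup_t\sup_{x_0,w}\mathbb E|z_t-\hat z_t|\le C(1-\theta)^{-1/\gamma}.
$$
*The constant $C$ depends on $p$ only through an upper bound on $1/(1-\rho(\gamma))$.*

*Proof.* Let $\Lambda(i,t)$ be the event that, in some residue class modulo $D$, all slots of $[i,t]$ are erased. By (P1), it holds whenever a message formed in slot $i$ is undelivered after slot $t$. For an interval of length $n\ge0$, a union bound over the classes gives
$$
\mathbb E^*[q^{\gamma N(i,t)};\Lambda(i,t)]\le Dq^D\rho(\gamma)^{\lfloor n/D\rfloor}. \tag{8}
$$
The sum of these bounds over $n$ is $C_1=D^2q^D/(1-\rho(\gamma))$.

*Step 1: late messages are rare.* Suppose a message formed in slot $i$ is declared late in slot $t$. Then $\Lambda(i,t-D)$ holds, and $N(i,t-D)\ge m-2D$ by (P2). Sum (8) over $t$. Given any past before slot $i$, the message is ever declared late with $\mathbb P^*$-probability at most
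$$
\eta=C_1q^{-\gamma(m-2D)}.
$$

*Step 2: duplicates are rare.* Let $n=\lceil2\ln(2q^{D^2})/(1-\theta)\rceil$, and let $m>2D$ be the least integer with $n\eta q^{D^2}\le1/2$. Then
$$
q^{\gamma m}\le C/(1-\theta). \tag{9}
$$
Consider a block of $n$ slots starting at $u$, with any past. Put $\tau_0=u-1$. Let $\tau_{k+1}$ be the first slot in which a message formed after $\tau_k$ is declared late. Let $\kappa$ count the times $\tau_1,\tau_2,\dots$ that lie in the block. Step 1 gives $\mathbb P^*(\kappa\ge k)\le(n\eta)^k$.

A message that produces a duplicate in the block is pending at one of the slots $u,\tau_1,\dots,\tau_\kappa$. By (P1) and (P3), the block contains at most $D^2(1+\kappa)$ duplicates. So the conditional $\mathbb P^*$-mean of $q^U$ over the block is at most $2q^{D^2}$. Multiplying over blocks, and using $e^{1-\theta}\le1/\theta$, we obtain
$$
\mathbb E^*q^{U(u,t)}\le2q^{D^2}\theta^{-(t-u+1)/2}.
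$$

*Step 3: the sensor's interval.* Unroll (6), and apply (P2) and (4):
$$
\mathbb E\Delta_t\le C\sum_{u=1}^t\mathbb E\big[\lambda^{t-u+1}q^{-N(u,t)+U(u,t)}\big]\le C\sum_{u=1}^t\theta^{(t-u+1)/2}\le\frac{C}{1-\theta}.
$$

*Step 4: the estimator's lag.* Let $i$ be as in (7), so that $\Lambda(i,t)$ holds. By (P4), $K_t-K_{i-1}\le m+1$. No message newer than the oldest undelivered one has been declared late. Duplicates in $[i,t]$ therefore belong to messages pending at slot $i$, and $U(i,t)\le D^2$. By (P2),
$$
N(i,t)\le m':=m+1+D+D^2.
$$
For each fixed $i$, the event $\Lambda(i,t)\cap\{N(i,t)\le m'\}$ is independent of $\Delta_{i-1}$. By (4),
$$
\mathbb E\big[\lambda^{t-i+1};\Lambda(i,t),\,N(i,t)\le m'\big]\le q^{(1-\gamma)m'}\,\mathbb E^*[q^{\gamma N(i,t)};\Lambda(i,t)].
$$
Summing (7) over $i$ and using (8) bounds the error by $Cq^{(1-\gamma)m}/(1-\theta)$. Now apply (9). ∎

Next we set up the lower bounds, which apply to every scheme.

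**Theorem 2 (Stability Condition).** *For every $D$, the cost $M$ is finite if and only if $\theta<1$. In that case $M\ge C^{-1}/(1-\theta)$, with $C$ independent of $p$ and $D$.*

*Proof.* Sufficiency follows from Theorem 1, because $\rho(0)=1-c<1$.

For the converse, fix $x_0$ and make the disturbance constant over each sampling period, with the $v_t$ i.i.d. uniform on $[-V/2,V/2]$. Write $e_t=\mathbb E|z_t-\hat z_t|$. The cost of the scheme is at least $\limsup e_t$.

Let $\mathcal F_t$ be generated by $\omega$ and the outputs up to slot $t$. Let $\pi_t$ be the law of $X_t$ given $\mathcal F_{t-1}$, and define
$$
a_t=\pi_t(X_t)^{S_t},\qquad \ell_0=0,\qquad \ell_t=\max\{\lambda\ell_{t-1},V\}\,a_t. \tag{10}
$$
Given $\mathcal F_t$, the density of $z_t$ is at most $1/\ell_t$. Indeed, prediction gives the bound $1/\max\{\lambda\ell_{t-1},V\}$, and observing a packet multiplies the density by at most $1/a_t$. Consequently
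$$
e_t\ge\mathbb E\ell_t/4. \tag{11}
$$

For every $u\le t$ we have $\ell_t\ge V\lambda^{t-u}a_u\cdots a_t$. Condition on the erasure sequence $S$. Since $S_j,S_{j+1},\dots$ are independent of $(X_j,\mathcal F_{j-1})$, and a packet has entropy at most $r$, we have $\mathbb E[\log a_j\mid S]\ge-rS_j$. Apply Jensen's inequality for each $u$, maximize over $u$, and reverse time. This gives
$$
\liminf_t\mathbb E\ell_t\ge\frac V\lambda\,\mathbb E\Xi,\qquad \Xi=\sup_{n\ge1}\lambda^nq^{-N(1,n)}.
$$

If $\theta>1$, then $\mathbb E\Xi\ge\theta^n\to\infty$. In general $\Xi=\lambda q^{-S_1}\max\{1,\Xi'\}$, where $\Xi'$ is a copy of $\Xi$ independent of $S_1$. So if $\mathbb E\Xi<\infty$, then
$$
(1-\theta)\,\mathbb E\Xi=\theta\,\mathbb E(1-\Xi)^+.
$$
The last expectation is nonincreasing in $p$. It is positive at $p_c$, where the random walk with steps $\log\lambda-rS_t$ has negative drift by strict Jensen. Thus $\mathbb E\Xi=\infty$ at $\theta=1$. For $\theta<1$, using $\theta\ge\lambda/q$, we get
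$$
\liminf_t\mathbb E\ell_t\ge\frac{C^{-1}}{1-\theta}. \tag{12}
$$
Together with (11), this proves the theorem. ∎

## III. Estimation Performance near the Stability Boundary

Near the boundary the sensor can afford very little redundancy. When $D=1$ it needs none, since it can resend exactly what was lost. When $D>1$, repairing an old loss quickly means sending packets that may turn out to be redundant. We now show that Theorem 1 resolves this conflict optimally.

**Theorem 3 (Order of the Pole).** *Fix $A,T,W,r$ and $D$, with $1<\lambda<2^r$. Then*
$$
\lim_{p\uparrow p_c}\frac{\log M}{\log\frac1{1-\theta}}=\nu,
$$
*where $\nu=1$ if $p_c\lambda^D\le1$, and $\nu$ is given by (2) otherwise. If $p_c\lambda^D<1$, then $M=\Theta(1/(1-\theta))$. The same statements hold for $J$ with $d$ fixed.*

The lower bound rests on the following fact: nearly uniform packets cannot protect any quantity much better than sending it once. The unweighted form for independent inputs is a standard consequence of the Hoeffding decomposition [13]; compare [14].

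**Lemma 1.** *Let $X=(X_1,\dots,X_D)$ have law $\mu$, with $|q^D\mu(x)-1|\le\delta<1$ for all $x$. Let $\varphi$ be a bounded random variable, jointly distributed with $X$. Let $I$ be independent of $(X,\varphi)$ and contain each index independently with probability $c$. Then*
$$
\mathbb E\big[q^{\gamma|I|}\operatorname{Var}(\varphi\mid I,X_I)\big]\ge\frac{1-\delta}{1+\delta}\,\rho(\gamma)\operatorname{Var}\varphi.
$$

*Proof.* The weight $q^{\gamma|I|}$ changes the inclusion probability to $b=cq^\gamma/(1-c+cq^\gamma)$ and contributes the factor $(1-c+cq^\gamma)^D$.

First let $X$ be uniform. Decompose $\mathbb E[\varphi\mid X]=\sum_Bf_B(X_B)$ into orthogonal Hoeffding components. For fixed $I$,
$$
\mathbb E\operatorname{Var}(\varphi\mid X_I)=\operatorname{Var}\varphi-\sum_{\emptyset\ne B\subseteq I}\mathbb Ef_B^2.
$$
A nonempty $B$ lies in $I$ with probability at most $b$, and $\sum_{B\ne\emptyset}\mathbb Ef_B^2\le\operatorname{Var}\varphi$. So the average over $I$ is at least $(1-b)\operatorname{Var}\varphi$. Finally, $(1-b)(1-c+cq^\gamma)^D=\rho(\gamma)$.

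For general $\mu$, compare with the law that has uniform $X$ and the same conditional law of $\varphi$ given $X$. The density ratio lies in $[1-\delta,1+\delta]$. Both $\operatorname{Var}\varphi$ and $\mathbb E\operatorname{Var}(\varphi\mid X_I)$ are minimum mean square errors, so each changes by a factor in that interval. ∎

*Proof of Theorem 3.* At $p=p_c$ we have $1-c=p_c\lambda$ and $1-c+cq=\lambda$, hence $\rho(1)=p_c\lambda^D$. If this exceeds one, solving $\rho(\gamma)=1$ gives $\gamma=1/\nu$, with $\nu$ as in (2).

In all cases, for $0<\gamma<1/\nu$ the value $\rho(\gamma)$ stays bounded away from one as $p\uparrow p_c$. This includes $\gamma=1$ when $p_c\lambda^D<1$. Theorem 1 then gives the upper bounds. Theorem 2 gives the lower bound when $\nu=1$, and (3) transfers everything to $J$.

It remains to prove the lower bound when $\nu>1$. Fix $\gamma\in(1/\nu,1)$. Choose $\delta\in(0,1)$ so that $\rho(\gamma)(1-\delta)/(1+\delta)\ge1$ for all $p$ near $p_c$. Put
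$$
\epsilon=1-\theta,\qquad \Theta=\frac1{\epsilon\log^3(1/\epsilon)},\qquad k=\lceil C_2\log(1/\epsilon)\rceil,\qquad n=kD.
$$
The constant $C_2$ is chosen so that $(1-c+cq^{-\gamma})^n\le\epsilon^3$. All constants below are independent of $p$ and of the scheme.

Take a scheme with finite cost $M'$, and use the random disturbance and notation of Theorem 2. Fix a slot $t$ and let $\mathbb P^*$ change the slots after $t$. In Steps 1–3, all starred expectations and probabilities are conditional on $\mathcal F_t$.

Divide the next $n$ slots into $k$ *rounds* of $D$ slots. Write $\mathcal G_j=\mathcal F_{t+jD}$ and $N_j=N(t+1,t+jD)$. By Assumption 2, the packets of a round do not depend on the erasures of that round. Let $\mu_j$ be the joint law of the packets of round $j$ given $\mathcal G_{j-1}$. Call the round *bad* if $|q^D\mu_j(x)-1|>\delta$ for some $x$. This event belongs to $\mathcal G_{j-1}$.

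*Step 1: bad rounds enlarge the uncertainty.* Define
$$
G_j=\prod_{u=t+1}^{t+jD}q^{S_u}a_u,\qquad G_0=1.
$$
If $I$ is the set of positions received in round $j$, then $G_j/G_{j-1}=q^{|I|}\mu_{j,I}(X_I)$, where $\mu_{j,I}$ is the marginal on $I$. For every $I$, the mean of this ratio is at least one by Cauchy–Schwarz, and the mean of its reciprocal is at most one. When all $D$ packets arrive, its mean is
$$
1+q^{-D}\sum_x(q^D\mu_j(x)-1)^2.
$$
Hence, with $\beta=(c/q)^D\delta^2$,
$$
\mathbb E^*[G_j\mid\mathcal G_{j-1}]\ge G_{j-1}\big(1+\beta\,\mathbf 1\{j\text{ bad}\}\big),\qquad \mathbb E^*[1/G_j]\le1. \tag{13}
$$

Define the $\mathcal F_t$-event $\Omega_t=\{\mathbb E^*G_k\le\theta^{-2n}\}$, and put $\xi=\theta^{-2n}-1=O(\epsilon k)$. On $\Omega_t$, (13) gives
$$
\beta\sum_{j=1}^k\mathbb E^*[G_{j-1};\,j\text{ bad}]\le\xi,\qquad \mathbb P^*(G_j<\tfrac12)\le2\,\mathbb E^*[G_j+G_j^{-1}-2]\le2\xi.
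$$
Therefore, on $\Omega_t$,
$$
\mathbb P^*(\text{some round is bad})\le2\xi/\beta+2k\xi=O\big(\epsilon\log^2(1/\epsilon)\big). \tag{14}
$$

*Step 2: the event $\Omega_t$ carries much of the uncertainty.* By (10) and (4),
$$
\mathbb E[\ell_{t+n}\mid\mathcal F_t]\ge\ell_t\,\theta^n\,\mathbb E^*G_k.
$$
The right side is at least $\theta^n\ell_t$ always, and at least $\theta^{-n}\ell_t$ outside $\Omega_t$. Thus
$$
\mathbb E\ell_{t+n}\ge\theta^{-n}\,\mathbb E\ell_t-(\theta^{-n}-\theta^n)\,\mathbb E[\ell_t;\Omega_t].
$$
By (11), $\bar\ell=\limsup\mathbb E\ell_t$ is finite. Along a sequence of slots with $\mathbb E\ell_t\to\bar\ell$, the last display and (12) give
$$
\liminf\mathbb E[\ell_t;\Omega_t]\ge\frac{\bar\ell}{1+\theta^n}\ge\frac{C^{-1}}{\epsilon}. \tag{15}
$$

*Step 3: without bad rounds, an old ambiguity survives.* Let
$$
\tilde z=z_t+\sum_{i\ge1}\lambda^{-i}v_{t+i}.
$$
Given $\mathcal F_t$, its density is at most $1/\ell_t$. Let $z^\circ$ be its conditional median, and let $\varphi$ be $(\tilde z-z^\circ)/\ell_t$ clipped to $[-1,1]$. Each of the events $\{\varphi\ge1/4\}$ and $\{\varphi\le-1/4\}$ has conditional probability at least $1/4$. So $\sigma_j=\operatorname{Var}(\varphi\mid\mathcal G_j)$ satisfies $\sigma_0\ge1/64$, and also $\sigma_j\le1$. These variances and the laws $\mu_j$ are the same under $\mathbb P$ and $\mathbb P^*$, because the likelihood ratio is a function of the observed erasures.

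Let $\tau$ be the first $j\ge0$ such that $q^{\gamma N_j}\ge\Theta$, or round $j+1$ is bad, or $j=k$. By Lemma 1, the process $q^{\gamma N_j}\sigma_j$ stopped at $\tau$ is a $\mathbb P^*$-submartingale. Hence
$$
\mathbb E^*[q^{\gamma N_\tau}\sigma_\tau]\ge1/64.
$$
If $q^{\gamma N_\tau}<\Theta$, then either some round is bad or $q^{\gamma N_k}<\Theta$. The latter has probability at most $\Theta\epsilon^3$, by Markov's inequality and the choice of $C_2$. On $\Omega_t$, by (14), these two events contribute at most
$$
\Theta\cdot O\big(\epsilon\log^2(1/\epsilon)\big)+\Theta^2\epsilon^3=o(1)
$$
to the expectation. On the remaining event, $q^{N_\tau}\ge\Theta^{1/\gamma-1}q^{\gamma N_\tau}$. So for small $\epsilon$, on $\Omega_t$,
$$
\sum_{j=0}^k\mathbb E^*[q^{N_j}\sigma_j]\ge\frac{\Theta^{1/\gamma-1}}{128}. \tag{16}
$$

*Step 4: ambiguity becomes error.* With $V'=V/(2(\lambda-1))$ we have $|\lambda^{jD}\tilde z-z_{t+jD}|\le V'$. Estimate $\varphi$ by substituting $\lambda^{-jD}\hat z_{t+jD}$ for $\tilde z$. Clipping is Lipschitz, and two clipped values differ by at most two. Therefore
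$$
\sigma_j\le\frac{2\lambda^{-jD}}{\ell_t}\,\mathbb E\big[\,|z_{t+jD}-\hat z_{t+jD}|+V'\mid\mathcal G_j\big].
$$
By (4),
$$
e_{t+jD}+V'\ge\frac{\theta^n}2\,\mathbb E\Big[\ell_t\,\mathbb E^*[q^{N_j}\sigma_j\mid\mathcal F_t]\Big].
$$
Sum over $0\le j\le k$, apply (16), and let $t\to\infty$ as in (15). Since $\theta^n\to1$ as $\epsilon\to0$, we obtain
$$
(k+1)(M'+V')\ge C^{-1}\epsilon^{-1}\Theta^{1/\gamma-1}.
$$
Thus $M\ge\epsilon^{-1/\gamma+o(1)}$. Letting $\gamma\downarrow1/\nu$ completes the proof. ∎

For two-bit packets and $\lambda=2$, the critical loss probability is $1/3$ at every latency. The order of the pole is as follows.

| $D$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\nu$ | 1 | 1.51 | 2.69 | 4.99 | 10.7 |

In general, (2) gives $\nu\sim rD(1-p_c\lambda)/\log(1/(p_c\lambda))$ as $D\to\infty$. For $D=2$ and fixed $\lambda$, it gives $\nu/r\to1$ as $r\to\infty$.

**Remark 1.** The optimal order is attained by a deterministic scheme that never mixes messages. So no coding across packets, linear or not, can improve it. The constants depend on $r$ and $D$, and the theorem does not say how close to $p_c$ the asymptotic order takes over.

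## IV. Latency-Reliability Tradeoffs for Long Latencies

We now fix the loss probability and let the latency grow. Let $h=\log\lambda$, and define
$$
E_0(s)=-\log\big(p+(1-p)q^{-s}\big),\qquad E_{\rm sp}=\max_{s\ge0}\,[E_0(s)-sh].
$$
If $\theta<1$, then $h<r(1-p)$. In this case $E_{\rm sp}$ is the binary relative entropy of $h/r$ with respect to $1-p$, and the maximum is attained at
$$
s_*=\frac1r\log\frac{(1-p)(r-h)}{ph}>0.
$$

**Theorem 4 (Growth with Latency).** *Fix $A,T,W,r$ and $p$, with $\theta<1$, and let $D\to\infty$.*

1. *We have $\log M\ge(h-E_{\rm sp})D-O(\log D)$.*
2. *If $s_*\le1$ and $E_{\rm sp}\le h<(1+s_*)E_{\rm sp}$, then $\log M=(h-E_{\rm sp})D+O(\log D)$.*
3. *If $E_0(s)>(1+s)h$ for some $s\in(0,1]$, then $M$ is bounded in $D$.*

Part 3 is the known guarantee of random tree codes [3], [10], and we include it for comparison. Part 1 combines the Cantor embedding of [3], the genie-aided argument of [5], [11], and periodic erasure patterns as in [15].

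*Proof of part 1.* Let $R=h-1/D$ and $\mu=2^{h/R}$. For large $D$ we have $2+C^{-1}/D\le\mu\le4$. Fix $x_0$ and subtract its known contribution from the state. For independent fair bits $b_j$, choose the disturbance so that
$$
z_t=\frac V{4\lambda}\,\lambda^t\sum_{j\le Rt}b_j\mu^{-j}.
$$
This requires only $|v_t|\le V/2$.

Let $B_i$ consist of the bits with $R(i-1)<j\le Ri$. Two bit sequences that differ in $B_i$ give values of $z_t$, for $t\ge i$, at distance at least
$$
\frac V{4\lambda}\,\lambda^{t-i}\,\frac{\mu-2}{\mu-1}.
$$
Decode $B_i$ from the possible state nearest to $\hat z_{i+D-1}$. By Markov's inequality, the error probability $P_i$ satisfies
$$
P_i\le CD\lambda^{-D}\,\mathbb E|z_{i+D-1}-\hat z_{i+D-1}|. \tag{17}
$$

For $I\subseteq\{0,\dots,D-1\}$ put
$$
\psi_i(I)=H(B_i\mid B_{<i},\omega,S,X_{i+I}),
$$
where $S$ is the whole erasure sequence. The packets $X_i,\dots,X_{i+D-1}$ depend on $S$ only through $S_{<i}$. So $S$ may be replaced by $S_{<i}$ in this entropy.

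Let $P_i(I)$ be the error probability given that exactly the slots $i+I$ are received in $[i,i+D-1]$. This event is independent of $B_i$ and of the remaining conditioning variables, and on it those variables determine the decoder's output. Fano's inequality, with binary entropy bounded by $2\sqrt{x}$, gives
$$
\psi_i(I)\le(h+3)\sqrt{P_i(I)}.
$$

Let $k=\lfloor RD/r\rfloor-1$, so that $RD-rk\ge1$. Take a $D$-periodic set $\Pi$ with $k$ elements per period, and put $I_i=(\Pi-i)\cap\{0,\dots,D-1\}$. By the chain rule,
$$
\sum_{i\le n}\psi_i(I_i)\ge H\big(B_{\le n}\mid\omega,S,X_{\Pi\cap[1,n+D]}\big)\ge Rn-1-rk\Big(\frac nD+2\Big).
$$
When $\Pi$ is uniformly random, each $I_i$ is a uniform $k$-subset. Hence, averaging over $k$-subsets $I$, we get $\limsup_i\mathbb E_I\psi_i(I)\ge1/D$. By Jensen's inequality,
$$
\limsup_iP_i\ge\frac{\mathbb P(N(1,D)=k)}{(h+3)^2D^2}\ge2^{-DE_{\rm sp}-O(\log D)}.
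$$
The last step uses $k/D=h/r+O(1/D)$ and the usual binomial estimate. Now apply (17). ∎

*Proof of parts 2 and 3.* We use a tree code that slows its intake of new bits when the estimator is known to be stuck.

*Source bits.* Let $R=h+\eta$ with $0<\eta\le1$. Run the quantizer with $\lfloor Rt\rfloor-\lfloor R(t-1)\rfloor$ bits in slot $t$. Its widths are $O(1/\eta)$. An estimator that knows the first $F\le Rt$ bits knows $I_{\lfloor F/R\rfloor}$, so its error is at most
$$
C\eta^{-1}2^{Rt-F}. \tag{18}
$$

*Packets.* Packet $t$ consists of $r$ independent uniformly random parities of the first $n_t\le Rt$ bits. The sequence $n_t$ is nondecreasing, with $n_0=0$. Let $F_t$ be the length of the longest prefix determined by the received parities. Define the *age* $\alpha_t=0$ if $F_t=n_t$. Otherwise let $\alpha_t=t-i+1$, where $i$ is the first slot with $n_i>F_t$.

Let $\mathcal H_t$ be generated by the erasures and parity coefficients up to slot $t$. If each $n_t$ is $\mathcal H_{t-1}$-measurable, then for $s\in(0,1]$, $a\ge1$ and real $y$,
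$$
\mathbb P\big(\alpha_t=a,\ n_t-n_{t-a}\le y\mid\mathcal H_{t-a}\big)\le2^{sy-aE_0(s)}. \tag{19}
$$
To see this, put $i=t-a+1$. For $j\ge i$, let $Z_j$ count the binary vectors of length $n_j$ that vanish on the first $n_{i-1}$ coordinates, do not vanish on the first $n_i$, and satisfy all homogeneous equations received by slot $j$. Each candidate survives a received packet with probability $1/q$. By Jensen's inequality,
$$
Z_j^s\,2^{(j-i+1)E_0(s)-s(n_j-n_{i-1})}
$$
is a supermartingale with conditional mean at most one. The event $\alpha_t=a$ forces $Z_t\ge1$, which proves (19).

For part 3, take $n_t=\lfloor Rt\rfloor$ and a fixed $\eta$ with $(1+s)R<E_0(s)$. Then (19) gives
$$
\mathbb E2^{Rt-F_t}\le C\sum_{a\ge0}2^{((1+s)R-E_0(s))a}<\infty,
$$
and (18) finishes the proof of that part.

*Two speeds.* For part 2, put $s=s_*$ and $\eta=1/D$. The hypothesis allows us to fix $u$ with
$$
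0\le h-E_{\rm sp}<u<\frac{E_0(s)-h}s\le h. \tag{20}
$$
Let $L=\lceil C_3\log D\rceil$. Call slot $t$ *slow* if $t>D$ and $\alpha_{t-D}>L$. The sensor knows whether this holds. Set $g_0=0$, $n_t=\lfloor g_t\rfloor$ and
$$
g_t=\begin{cases}\min\{Rt,\ g_{t-1}+u\}&\text{if }t\text{ is slow},\\ \min\{Rt,\ g_{t-1}+h+2\eta\}&\text{otherwise}.\end{cases}
$$

*The backlog.* Let $Y_m$ count the slow slots among the last $m$ slots up to $t$. The backlog $Q_t=Rt-g_t$ satisfies
$$
Q_t=\max_{0\le m\le t}\big[(h+2\eta-u)Y_m-\eta m\big].
$$
Since $n_t-n_{t-a}\le1+(h+2\eta)a$, (19) gives
$$
\mathbb P(\alpha_t=a\mid\mathcal H_{t-a})\le2\cdot2^{-(E_{\rm sp}-2\eta)a}.
$$
By (20), there is a fixed $\delta>0$ with $h+2\eta-u\le E_{\rm sp}-2\eta-\delta$ for all large $D$.

The count $Y_m$ is the number of slots $j$ with $\alpha_j>L$ in a range of at most $m$ slots. Cover these slots greedily from the right by disjoint intervals $(j-\alpha_j,j]$. Sum over all possible covers, conditioning on one interval at a time. For a large enough constant $C_3$, this gives
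$$
\mathbb E2^{(h+2\eta-u)Y_m}\le\Big(1+2\sum_{a>L}2^{-\delta a}\Big)^m\le2^{\eta m/2}.
$$
Hence $\mathbb E2^{Q_t}\le\sum_m2^{-\eta m/2}=O(D)$.

*The error.* If $\alpha_t=a$, then $Rt-F_t\le Q_{t-a}+1+Ra$. With $i=t-a+1$, we also have $\alpha_j\ge j-i+1$ throughout $[i,t]$. So every slot of $[i,t]$ after the first $D+L$ is slow, and
$$
n_t-n_{t-a}\le y_a:=1+(h+2\eta)\min\{a,D+L\}+u(a-D-L)^+.
$$
Since $Q_{t-a}$ is $\mathcal H_{t-a}$-measurable, (19) yields
$$
\mathbb E2^{Rt-F_t}\le O(D)\sum_{a\ge0}2^{Ra+sy_a-aE_0(s)}.
$$
Up to $a=D+L$, the exponent has slope at most $h-E_{\rm sp}+3\eta$. Afterwards its slope is $R+su-E_0(s)$, which by (20) is bounded above by a negative constant. The sum is therefore at most $2^{(h-E_{\rm sp})D+O(\log D)}$. Together with (18) and part 1, this proves part 2. ∎

### A. Code length selection

Take $r=16$ and $\lambda=16$. Estimation is stable for $p<p_c\approx0.0625$, and (1) suggests that every such $p$ costs a constant times $A^d$. Theorem 4 shows that this is true at long latencies only for $p$ below about $0.012$. The exact exponent is given by part 2 for $0.012\le p\le0.034$. At $p=0.03$, for instance, the optimal error grows like $A^{1.25d}$.

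This affects the co-design in [1]. Suppose a code of length at most $T$ determines $p$, and the network adds a long fixed delay. Lengthening the code increases the factor $A^d$ by at most $A^T$. A code with $E_{\rm sp}<h$, on the other hand, pays a penalty that is exponential in the fixed delay. Once that delay is long enough, any code satisfying the condition of part 3 beats any code with $E_{\rm sp}<h$, even if both are stable.

## V. Conclusion

For scalar systems over links with independent losses, latency and reliability no longer have separate costs once several packets are in flight. We determined exactly how latency sets the order of the pole at the stability boundary. We also showed that insufficient reliability raises the exponential cost of latency.

Two questions remain for this model. Theorem 3 leaves a subpolynomial factor undetermined when $p_c\lambda^D\ge1$. Theorem 4 does not determine the exponent outside the ranges of parts 2 and 3. Extending the results to higher-dimensional systems is a further direction.

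## References

[1] K. Gatsis, H. Hassani and G. J. Pappas, "Latency-reliability tradeoffs for state estimation," arXiv:1810.11831.

[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] P. Minero, M. Franceschetti, S. Dey and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[5] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138.

[6] A. Sahai, "Balancing forward and feedback error correction for erasure channels with unreliable feedback," arXiv:0712.0871.

[7] A. Khina, V. Kostina, A. Khisti and B. Hassibi, "Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments," arXiv:1702.01779.

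[8] G. Joshi, Y. Kochman and G. W. Wornell, "On throughput-smoothness trade-offs in streaming communication," arXiv:1511.08143.

[9] P. Garrido, D. J. Leith and R. Agüero, "Joint scheduling and coding for low in-order delivery delay over lossy paths with delayed feedback," arXiv:1804.04921.

[10] R. T. Sukhavasi and B. Hassibi, "Anytime reliable codes for stabilizing plants over erasure channels," arXiv:1103.4438.

[11] M. S. Pinsker, "Bounds of the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, 1967.

[12] M. J. Miller and S. Lin, "The analysis of some selective-repeat ARQ schemes with finite receiver buffer," *IEEE Trans. Commun.*, vol. 29, 1981.

[13] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[14] A. Dembo, A. Kagan and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

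[15] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
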